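\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\bfx}{\bm{x}}
\newcommand{\bfe}{\bm{e}}
\newcommand{\bfU}{\bm{U}}
\newcommand{\bfW}{\bm{W}}
\newcommand{\bfZ}{\bm{Z}}

\begin{document}

\title[A Short Proof for Idempotent $D$-Norms]{A Short Proof of the Characterization of Idempotent $\boldsymbol{D}$-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two $D$-norms on $\R^d$ are multiplied by taking the componentwise product of independent generators. Falk showed that the idempotent $D$-norms are exactly the sums of sup-norms over the blocks of a partition of the coordinates. We derive this theorem from the case of equality in one pointwise inequality, using only the definition of a $D$-norm and basic properties of expectation. Separately, we use the classical Bhattacharyya bound to show that the powers of a fixed $D$-norm converge geometrically fast to an idempotent one.
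\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Call a random vector $\bfZ=(Z_1,\dots,Z_d)$ a \emph{generator} if its components are nonnegative and have mean one. Its \emph{$D$-norm} is
\[
\norm{\bfx}_D:=E\left(\max_{1\le i\le d}\abs{x_i}Z_i\right),\qquad \bfx\in\R^d.
\]
The constant vector $(1,\dots,1)$ generates the sup-norm $\norm\cdot_\infty$. A vector drawn uniformly from $d\bfe_1,\dots,d\bfe_d$, where the $\bfe_i$ are the unit vectors, generates the $L_1$-norm $\norm\cdot_1$. In extreme value theory, $D$-norms describe the dependence structure of max-stable distributions, and these two examples stand for complete dependence and independence; see \citet{falk19}.

\citet{falk15} introduced a multiplication of $D$-norms and proved that its idempotent elements are exactly the norms
\begin{equation}\label{eq:partition_norm}
\norm{\bfx}_{\cA}:=\sum_{k=1}^K\max_{i\in A_k}\abs{x_i},\qquad \bfx\in\R^d,
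\end{equation}
where $\cA=\set{A_1,\dots,A_K}$ is a partition of $\set{1,\dots,d}$ into nonempty blocks.

His proof begins in dimension two, where the spectral representation of max-stable distributions supplies a generator with $Z_1+Z_2=2$. A computation with quantile functions identifies all centered laws for which two independent copies $X,Y$ satisfy $E(\abs{X+Y})=E(\abs X)$. This leaves a one-parameter family of candidates, which a second computation reduces to $\norm\cdot_\infty$ and $\norm\cdot_1$. The passage to higher dimensions rests on the theorem that pairwise independent components of a max-stable vector are jointly independent.

The proof given here needs none of these four steps. Inequality \eqref{eq:key} below shows directly that two components of \emph{any} generator of an idempotent $D$-norm are either a.s.\ equal or a.s.\ not both positive. The maximum in the definition of $\norm\cdot_D$ then turns into a sum, and this is \eqref{eq:partition_norm}.

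\begin{rem}\label{rem:credit}
Apart from Falk's paper, the closest work is in statistical decision theory. The components of a generator are the densities of $d$ probability measures, that is, of a statistical experiment, and multiplying generators means combining independent observations. In that language, \eqref{eq:key} is the familiar principle that a further observation cannot hurt, and that it helps whenever it can change the best decision; see \citet{blackwell51} and \citet{good67}. The contribution of this note is the observation that the case of equality, taken at all rational thresholds, already yields Falk's theorem.

The dichotomy ``equal or mutually singular'' for an experiment equivalent to its own square should be regarded as classical. It follows from the multiplicativity of Hellinger transforms \citep{lecam86,torgersen91}, which forces the affinity $E(\sqrt{Z_iZ_j})$ to be $0$ or $1$. To carry that argument over to $D$-norms, one can first show that a $D$-norm determines the affinities of its generators; see \citet[Theorem 1.4 and Lemma 3.4]{molnag18}, who build on \citet{wansto10}. Alternatively, one can pass to the limit of high powers, as in Section \ref{sec:tracks}. The proof in Section \ref{sec:idempotent} uses neither a transform nor high powers.
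\end{rem}

Section \ref{sec:products} recalls the multiplication. Section \ref{sec:idempotent} contains the whole proof of the characterization. Section \ref{sec:tracks} is a supplement, in which Falk's limit theorem for the powers of a fixed $D$-norm is obtained with a rate. Numbers of quoted results refer to the arXiv versions.

\section{Products of $D$-Norms}\label{sec:products}

Products of vectors are taken componentwise. If $\bfZ^{(1)}$ and $\bfZ^{(2)}$ are independent generators of $\norm\cdot_{D^{(1)}}$ and $\norm\cdot_{D^{(2)}}$, then $\bfZ^{(1)}\bfZ^{(2)}$ has nonnegative components with mean one. Following \citet{falk15}, we write $\norm\cdot_{D^{(1)}D^{(2)}}$ for its $D$-norm. Fubini's theorem gives
\begin{equation}\label{eq:product}
\norm{\bfx}_{D^{(1)}D^{(2)}}
=E\left(\norm{\bfx\bfZ^{(2)}}_{D^{(1)}}\right)
=E\left(\norm{\bfx\bfZ^{(1)}}_{D^{(2)}}\right),
\end{equation}
so the product is unaffected by a change of either generator. The power $\norm\cdot_{D^n}$ is generated by the product of $n$ independent copies of a generator of $\norm\cdot_D$, and $\norm\cdot_D$ is \emph{idempotent} if $\norm\cdot_{D^2}=\norm\cdot_D$.

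\section{Idempotent $D$-Norms}\label{sec:idempotent}

We first look at two components at a time. The indicator of an event is written $1(\cdot)$.

\begin{lemma}\label{lem:dichotomy}
Let $\bfZ$ be any generator of an idempotent $D$-norm, and let $i\ne j$. Then $Z_iZ_j=0$ a.s.\ or $Z_i=Z_j$ a.s.
\end{lemma}

\begin{proof}
Put $(X,Y):=(Z_i,Z_j)$ and let $(X',Y')$ be an independent copy of this pair. For every $t>0$,
\begin{equation}\label{eq:key}
\max(XX',\,tYY')\ \ge\ XX'\,1(X>tY)+tYY'\,1(X\le tY).
\end{equation}
The left side has mean $\norm{\bfe_i+t\bfe_j}_{D^2}$. By independence and $E(X')=E(Y')=1$, the right side has mean $E(\max(X,tY))=\norm{\bfe_i+t\bfe_j}_D$. The two means are finite and, by idempotence, equal. Hence, outside a single null set, \eqref{eq:key} is an equality for all rational $t>0$.

At a sample point with $XY>0$ and $X'<Y'$, however, there is a rational $t$ with
\[
0\le\frac{XX'}{YY'}<t<\frac XY,
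\]
and for this $t$ inequality \eqref{eq:key} is strict: it reads $tYY'>XX'$. Therefore
\[
0=P(XY>0,\ X'<Y')=P(XY>0)\,P(X<Y).
\]
So $XY=0$ a.s.\ or $X\ge Y$ a.s. In the second case $E(X)=E(Y)$ gives $X=Y$ a.s.
\end{proof}

For any $D$-norm with generator $\bfZ$, the equivalence relation ``$Z_i=Z_j$ a.s.'' splits $\set{1,\dots,d}$ into blocks. We call this the \emph{dependence partition} of $\norm\cdot_D$. It is the same for all generators, because
\[
\norm{\bfe_i+\bfe_j}_D=1+\tfrac12E\left(\abs{Z_i-Z_j}\right),\qquad i\ne j.
\]
The restriction of $\norm\cdot_D$ to a set of coordinates is thus the sup-norm precisely when that set lies in one block. The blocks with at least two elements form what Falk calls the \emph{complete dependence frame}. The following statement is therefore Theorem 3.5 of \citet{falk15} together with his Propositions 3.3 and 3.4, which treat $d=2$ and the empty frame.

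\begin{theorem}[Falk]\label{thm:main}
An idempotent $D$-norm on $\R^d$ with dependence partition $\cA$ equals $\norm\cdot_{\cA}$. Conversely, for every partition $\cA$ of $\set{1,\dots,d}$, the norm $\norm\cdot_{\cA}$ is an idempotent $D$-norm with dependence partition $\cA$.
\end{theorem}

\begin{proof}
Let $\cA=\set{A_1,\dots,A_K}$ and $\bfx\in\R^d$. For each $k$, pick $i_k\in A_k$ and put $m_k:=\max_{i\in A_k}\abs{x_i}$.

Let $\bfZ$ generate an idempotent $D$-norm with dependence partition $\cA$. Almost surely, $Z_i=Z_{i_k}$ whenever $i\in A_k$ and, by Lemma \ref{lem:dichotomy}, at most one of $Z_{i_1},\dots,Z_{i_K}$ is nonzero. Hence
\[
\norm{\bfx}_D=E\left(\max_{1\le k\le K}m_kZ_{i_k}\right)
=E\left(\sum_{k=1}^Km_kZ_{i_k}\right)=\sum_{k=1}^Km_k=\norm{\bfx}_{\cA}.
\]

For the converse we use Falk's generator $Z_i:=K\cdot1(i\in A_U)$, where $U$ is uniform on $\set{1,\dots,K}$. Its components have mean one, and two of them agree a.s.\ if and only if their indices share a block. Its $D$-norm is $\norm{\bfx}_D=E(Km_U)=\norm{\bfx}_{\cA}$, and \eqref{eq:product} gives
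\[
\norm{\bfx}_{D^2}=E\left(\norm{\bfx\bfZ}_{\cA}\right)=E(Km_U)=\norm{\bfx}_D.\qedhere
\]
\end{proof}

\section{Powers and Tracks of $D$-Norms}\label{sec:tracks}

A \emph{track} is the sequence of partial products of a sequence of $D$-norms. \citet[Theorem 4.3]{falk15} proved that a track with equal factors converges to an idempotent $D$-norm. This too has a short direct proof. The method is classical: it is the pairwise Bhattacharyya bound for testing several hypotheses (see, e.g., \citealp{sasver18}), combined with the multiplicativity of the affinity used by \citet{kakutani48}.

\begin{theorem}\label{thm:powers}
Let $\norm\cdot_D$ be any $D$-norm on $\R^d$, and let its dependence partition $\cA$ have $K$ blocks. There is $\rho\in[0,1)$ such that
\[
0\le\norm{\bfx}_{\cA}-\norm{\bfx}_{D^n}\le\binom K2\rho^n\norm{\bfx}_\infty,
\qquad \bfx\in\R^d,\ n\in\N.
\]
In particular, $\norm\cdot_{D^n}$ converges to the idempotent $D$-norm $\norm\cdot_{\cA}$.
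\end{theorem}

\begin{proof}
Let $\bfZ$ generate $\norm\cdot_D$, and define $i_k$ and $m_k$ as in the preceding proof. For $k<l$ the components $Z_{i_k}$ and $Z_{i_l}$ are not a.s.\ equal, so
\[
\rho_{kl}:=E\left(\sqrt{Z_{i_k}Z_{i_l}}\right)
=1-\tfrac12E\left(\left(\sqrt{Z_{i_k}}-\sqrt{Z_{i_l}}\right)^2\right)<1.
\]
Let $\rho$ be the largest of these numbers, with $\rho:=0$ if $K=1$.

If $a_r$ is the largest of $a_1,\dots,a_K\ge0$, then $a_k\le\sqrt{a_ka_r}$ for every $k$. Summing over $k\ne r$ shows that
\begin{equation}\label{eq:sum_max}
0\le\sum_{k=1}^Ka_k-\max_{1\le k\le K}a_k\le\sum_{k<l}\sqrt{a_ka_l}.
\end{equation}
Let $\bfW$ be the product of $n$ independent copies of $\bfZ$, and put $a_k:=m_kW_{i_k}$. Then $\sum_ka_k$ has mean $\norm{\bfx}_{\cA}$. Since $W_i=W_{i_k}$ a.s.\ for $i\in A_k$, the mean of $\max_ka_k$ is $\norm{\bfx}_{D^n}$. By independence, $\sqrt{a_ka_l}$ has mean $\sqrt{m_km_l}\,\rho_{kl}^n\le\rho^n\norm{\bfx}_\infty$. Taking expectations in \eqref{eq:sum_max} proves the bound. The limit is an idempotent $D$-norm by the converse part of Theorem \ref{thm:main}.
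\end{proof}

The generator $2\bfU$, where $\bfU$ follows a copula, gives Corollary 4.4 of \citet{falk15} as a special case.

\begin{cor}
Let $\bfU^{(1)},\bfU^{(2)},\dots$ be independent copies of a random vector $\bfU$ in $\R^d$ whose components are uniform on $(0,1)$, no two of them being a.s.\ equal. Then, for each $\bfx\in\R^d$,
\[
2^nE\left(\max_{1\le j\le d}\abs{x_j}\prod_{s=1}^nU_j^{(s)}\right)\longrightarrow\norm{\bfx}_1
\]
geometrically fast as $n\to\infty$.
\end{cor}

\begin{rem}
\citet[Section 4]{falk15} asks whether the limit of a track must be idempotent as soon as infinitely many factors differ from $\norm\cdot_\infty$. For $d\ge2$ it need not be. For $\lambda\in[0,1]$, the Marshall--Olkin norm
\[
\norm\cdot_{M(\lambda)}:=\lambda\norm\cdot_\infty+(1-\lambda)\norm\cdot_1
\]
is generated by a mixture of the two generators in Section \ref{sec:intro}, and \eqref{eq:product} gives
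\[
\norm\cdot_{M(\lambda)M(\mu)}=\lambda\norm\cdot_{M(\mu)}+(1-\lambda)\norm\cdot_1=\norm\cdot_{M(\lambda\mu)}.
\]
Take the factors with parameters $\lambda_n=2^{-2^{-n}}$, $n\ge1$. None of them is the sup-norm, and their track converges to $\norm\cdot_{M(1/2)}$, whose square is the different norm $\norm\cdot_{M(1/4)}$.
\end{rem}

\end{document}
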